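# Optimal Design on Manifolds from Cluster Representatives: An Equivalence Theorem for the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal designs on manifold data are usually found by searching the whole data set. This paper determines, for the Gaussian kernel, how many clusters are needed if only one arbitrary representative of each is searched. For every compact design region in $\mathbb R^D$ and every variance level $q\le 1/8$, the number of clusters needed at a fixed tolerance equals the rank of the kernel at level $q$, up to a factor that depends only on $D$ and the tolerance. The same holds for the number of candidate points and for the number of noise-free labels. No regularity of the region is assumed, and no logarithmic factor is lost. When $q$ is small in relation to the penalty, the representatives support nearly optimal Laplacian regularized designs for the D, G and linear criteria. A terminating algorithm constructs the clusters. The factor must grow at least exponentially in $D$, even for nearly straight curves, and no uniform factor exists for mixtures of two Gaussian kernels.

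## 1 Introduction

When labels are expensive and unlabeled instances are plentiful, the choice of instances to label is a problem in the optimal design of experiments. In many applications the instances lie on or near a manifold of unknown shape. Li and Del Castillo (2019) studied this problem for the manifold regularization model of Belkin et al. (2006). Their ODOEM algorithm repeatedly adds the point of largest prediction variance to the design. They applied it, with a Gaussian kernel, to surfaces with boundary, self-intersecting surfaces, noisy surfaces and images.

That paper closes with three difficulties. The regularization parameters are unknown when the design starts, criteria other than D and G are of interest, and the pool of candidates may be too large to search. For the last one, its authors suggest clustering the covariates and examining one representative per cluster. The difficulties are connected, because a clustering made in advance has to serve whichever parameters and criterion are chosen later. How many clusters does this take?

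There must be at least as many representatives as there are distinct points to label. For general regression models this lower bound is far from sufficient. A model with $p$ parameters in one variable can need exponentially many points in $p$ to capture the maxima of its functions within a constant factor (Kashin et al., 2023).

The goal of this paper is to show that, for the Gaussian kernel in a fixed ambient dimension, the lower bound is attained up to a constant on every compact design region. Manifolds with boundary or singularities, noisy manifolds and finite point clouds are all covered with the same constant, whatever the length scale of the kernel.

The contributions are as follows:

a) We prove an Equivalence Theorem between the rank of the Gaussian kernel and the numbers of labels, candidates and clusters, at any variance level $q\le1/8$.

b) We show that, for $q$ small in relation to the penalty, one set of representatives serves the D, G and linear criteria. It also permits uniform recovery of a misspecified response with an absolute constant.

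c) We give an algorithm that builds the clusters from kernel evaluations, and we bound its number of iterations.

d) We show by examples that the exponent of the tolerance is sharp, that exponential dependence on $D$ is unavoidable, and that the result does not extend uniformly to radial kernels.

Section 2 introduces the model and reviews earlier work. Section 3 contains the Equivalence Theorem and its consequences. Section 4 gives the algorithm and its analysis, Section 5 the examples, and Section 6 the conclusions. The propositions are proved in the Supplementary Material.

## 2 Optimal Design of Experiments on Manifolds

### 2.1 Manifold Regularization with a Gaussian Kernel

Throughout, the design region $\mathcal X\subset\mathbb R^D$ is nonempty and compact. We write $\|f\|_S=\sup_S|f|$, and $c$ denotes absolute constants. For $t>0$ let $\mathcal K_t(x,y)=e^{-t|x-y|^2/2}$. This kernel has the feature map

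$$g_t(x)=e^{-t|x|^2/2}\Big(\frac{t^{|\alpha|/2}x^\alpha}{\sqrt{\alpha!}}\Big)_{\alpha\in\mathbb N_0^D}\in\ell^2,\qquad \|g_t(x)\|=1. \tag{1}$$

Its reproducing kernel Hilbert space $\mathcal H_t$ consists of the functions $f=\beta^\top g_t$ on $\mathbb R^D$, with norm $\|f\|_{\mathcal H_t}=\|\beta\|$ (Steinwart et al., 2006). The regression model uses $g=g_1$ and $\mathcal H=\mathcal H_1$. Other length scales, isotropic or not, reduce to this one by a linear transformation of $\mathcal X$.

A design $\xi$ is a finitely supported probability measure on $\mathcal X$. Following Li and Del Castillo (2019), define

$$M(\xi)=\int gg^\top d\xi,\qquad M_{Lap}(\xi)=M(\xi)+C,\qquad d(x,\xi)=g(x)^\top M_{Lap}^{-1}(\xi)g(x).$$

Here $C$ is the sum of the ambient penalty $\lambda_AI$, with $\lambda_A>0$, and $\lambda_I$ times a graph Laplacian or Laplace–Beltrami penalty. We use only that $C$ is bounded and $C\succeq\lambda_AI$.

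A G-optimal design minimizes $\max_{\mathcal X}d(\cdot,\xi)$. A D-optimal design maximizes

$$\Psi(\xi)=\log\det\big(I+C^{-1/2}M(\xi)C^{-1/2}\big).$$

For finitely many features, $\Psi$ differs from $\log\det M_{Lap}$ by a constant.

### 2.2 Candidate Sets

The usual way to discretize a kernel problem is to take a Euclidean net and apply a Lipschitz bound, as in Srinivas et al. (2010). At variance level $q$ on a $d$-dimensional manifold, this requires on the order of $q^{-d/2}$ points.

The effective dimension of the Gaussian kernel is much smaller; see Janz et al. (2026) for recent worst-case bounds. Camilleri et al. (2021) round a given design to a number of points governed by its effective dimension. Those points depend on the design, so they do not provide a candidate set in advance.

For polynomial regression, candidate sets are known as polynomial meshes, and Bos et al. (2020) use them to compute nearly G-optimal designs. For degree $k$, meshes with $O((k\log k)^D)$ points exist on every compact set (Bloom et al., 2012). The logarithm was removed for convex bodies by Dai and Prymak (2024), and for uniformly perfect subsets of the line by Pinasco and Venuti (2026). Truncating (1) transfers such results to the Gaussian kernel. The resulting size is then set by the truncation degree, which depends on the diameter of $\mathcal X$, and it can far exceed the rank of the kernel on $\mathcal X$.

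Several ideas in our proofs come from earlier work:

- The arccosine scale in (2) is that of Dubiner (1995). Its use for locating maxima follows Piazzon and Vianello (2018).
- Bos and Vianello (2019) obtain meshes from a bounded ratio of two Christoffel functions. Proposition 4 adapts that idea.
- Propositions 1 and 3 were suggested by the inequalities of Lech (1960) and Teissier (1977) for colengths and multiplicities of ideals.
- Proposition 5 counts separated points by Lelong's volume bound, as Gromov (2003) does in holomorphic dynamics.

### 2.3 Rank, Labels, Candidates and Clusters

A *variance function* is a function $v_\Sigma(x)=g(x)^\top\Sigma g(x)$ with $0\preceq\Sigma\preceq I$. Every posterior variance of the Gaussian process with kernel $\mathcal K_1$, given linear observations with Gaussian noise, has this form. So does $\lambda_Ad(\cdot,\xi)$.

For $q>0$ and $0<\varepsilon\le1$, a *$(q,\varepsilon)$-partition* divides $\mathcal X$ into clusters such that

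$$|\arccos f(x)-\arccos f(y)|\le\varepsilon \tag{2}$$

whenever $x$ and $y$ share a cluster, $\|f\|_{\mathcal X}\le1$ and $q\|f\|_{\mathcal H}^2\le1$. In particular, $|f(x)-f(y)|\le\varepsilon$. A *set of representatives* contains one point from each cluster, chosen arbitrarily.

We compare four numbers.

1. The **rank** $N(q)$ is the least rank of an orthogonal projection $P$ with $\|(I-P)g(x)\|^2\le q$ on $\mathcal X$. We write $N_t(q)$ for the same quantity with $g_t$ in place of $g$. It is finite, nonincreasing in $q$, and zero for $q\ge1$.
2. The **number of labels** $N_{\rm lab}(q)$ is the least size of a set $Z\subset\mathcal X$ whose noise-free prediction variance, $\operatorname{dist}^2(g(x),\operatorname{span}g(Z))$, is at most $q$ on $\mathcal X$. Observation noise can only increase the number of labels needed.
3. The **number of candidates** $N_{\rm cand}(q)$ is the least size of a set $Y\subset\mathcal X$ such that $\max_Yv\ge\frac14\max_{\mathcal X}v$ for every variance function with $\max_{\mathcal X}v\ge q$.
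4. The **number of clusters** $N_{\rm clus}(q,\varepsilon)$ is the least size of a $(q,\varepsilon)$-partition.

## 3 Equivalence Theorem on Manifolds

We begin with two auxiliary results. The first limits how fast the rank can grow, on any region, as the length scale and the variance level decrease.

**Proposition 1.** *For $0<q\le1/8$ and positive integers $J$ and $k$,*

$$N_J\big(4(4q)^{J/2}\big)\le4J^DN(q),\qquad N(q^k)\le4(36D^2k)^DN(q).$$

**Proposition 2.** *Let $Y$ be a set of representatives of a $(q,\varepsilon)$-partition. Every variance function with $\max_{\mathcal X}v\ge q$ satisfies*

$$\max_Yv\ge\cos^2\varepsilon\,\max_{\mathcal X}v.$$

**Theorem 1 (Equivalence Theorem).** *There is an absolute constant $c$ such that, for every nonempty compact $\mathcal X\subset\mathbb R^D$, every $0<q\le1/8$ and every $0<\varepsilon\le1$,*

$$N(q)\le N_{\rm lab}(q)\le N_{\rm cand}(q)\le N_{\rm clus}(q,\varepsilon)\le\Big(\frac{cD^5}{\varepsilon}\Big)^DN(q).$$

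**Proof**

**(1) Rank and labels.** Take $P$ to be the projection onto $\operatorname{span}g(Z)$.

**(2) Labels and candidates.** Let $Y$ be a candidate set, and let $\Sigma$ project onto the orthogonal complement of $\operatorname{span}g(Y)$. Then $v_\Sigma$ is the noise-free prediction variance of $Y$. It vanishes on $Y$, so its maximum on $\mathcal X$ is below $q$.

**(3) Candidates and clusters.** This follows from Proposition 2, since $\cos^21>1/4$.

**(4) Clusters and rank.** Theorem 3 in Section 4 constructs a partition of the stated size. ∎

Thus, if some experiment with $n$ labels brings the Gaussian process variance down to $q$, then $(cD^5/\varepsilon)^Dn$ clusters suffice. We next show how little is lost by designing on their representatives.

**Theorem 2 (Designs on Representatives).** *Let $Y$ be any set of representatives of a finite $(q,\varepsilon)$-partition.*

1. *For every design $\xi$ there is a design $\xi'$ on $Y$, not depending on $C$, such that*
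$$M_{Lap}(\xi')\succeq\cos^2\varepsilon\;M_{Lap}(\xi)$$
*for every penalty $C$ with $\lambda_A\ge q/\varepsilon^2$.*

2. *If $q\le\lambda_A/(1+\|C\|)$, then every design $\xi$ satisfies*
$$\max_Yd(\cdot,\xi)\ge\cos^2\varepsilon\,\max_{\mathcal X}d(\cdot,\xi),\qquad \Psi(\xi_Y)\ge\cos^2\varepsilon\;\Psi(\xi),$$
*where $\xi_Y$ is D-optimal among the designs on $Y$.*

3. *Let $h$ be any bounded function on $\mathcal X$, observed on $Y$ with errors $e$. If $\hat f$ minimizes $\|h+e-f\|_Y+\sqrt q\,\|f\|_{\mathcal H}$ over $\mathcal H$, then*
$$\|h-\hat f\|_{\mathcal X}\le5\inf_{f\in\mathcal H}\big\{\|h-f\|_{\mathcal X}+\sqrt q\,\|f\|_{\mathcal H}\big\}+4\|e\|_Y.$$

**Proof**

**(1)** Let $\Sigma$ range over the positive semidefinite operators of trace one on the finite-dimensional span of $g(Y\cup\operatorname{supp}\xi)$. By the minimax theorem and Proposition 2,

$$\min_{\xi'}\max_\Sigma\operatorname{Tr}\Sigma\big[\cos^2\varepsilon\,M(\xi)-M(\xi')\big]=\max_\Sigma\Big[\cos^2\varepsilon\int v_\Sigma\,d\xi-\max_Yv_\Sigma\Big]\le q\cos^2\varepsilon .$$

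Hence some $\xi'$ on $Y$ satisfies $M(\xi')\succeq\cos^2\varepsilon\,(M(\xi)-qI)$. Since $\tan\varepsilon\ge\varepsilon$, we have $\sin^2\varepsilon\,C\succeq q\cos^2\varepsilon\,I$. Adding $C$ to both sides gives the claim.

**(2)** The variance function $\lambda_Ad(\cdot,\xi)$ is at least $\lambda_A/(1+\|C\|)\ge q$ everywhere. Proposition 2 therefore gives the first inequality.

The criterion $\Psi$ is concave. Its derivative at $\xi_Y$ in the direction $\xi-\xi_Y$ is $\int d(\cdot,\xi_Y)\,d\xi-p_Y$, where $p_Y=\operatorname{Tr}\{M_{Lap}^{-1}(\xi_Y)M(\xi_Y)\}$. Optimality on $Y$ gives $\max_Yd(\cdot,\xi_Y)=p_Y$. Also $p_Y\le\Psi(\xi_Y)$, because $\mu/(1+\mu)\le\log(1+\mu)$ for $\mu\ge0$. Therefore

$$\Psi(\xi)\le\Psi(\xi_Y)+(\sec^2\varepsilon-1)p_Y\le\sec^2\varepsilon\;\Psi(\xi_Y).$$

**(3)** A minimizer exists, because the search can be restricted to coefficients in $\operatorname{span}g(Y)$. Proposition 2, applied to projections $\Sigma$ of rank one, gives

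$$\|\phi\|_{\mathcal X}\le\max\{2\|\phi\|_Y,\sqrt q\,\|\phi\|_{\mathcal H}\}\qquad(\phi\in\mathcal H).$$

Fix $f$, and let $E$ be the expression in braces in the statement. The objective is at most $E+\|e\|_Y$ at $f$, and hence also at $\hat f$. It follows that

$$\|\hat f-f\|_Y+\sqrt q\,\|\hat f-f\|_{\mathcal H}\le2(E+\|e\|_Y).$$

Thus $\|\hat f-f\|_{\mathcal X}\le4(E+\|e\|_Y)$. Adding $\|h-f\|_{\mathcal X}\le E$ completes the proof. ∎

Under the condition in part 1, the variance of every linear functional grows by a factor of at most $\sec^2\varepsilon$. This covers the G, integrated variance and other linear criteria, simultaneously for all $\lambda_I$ and all choices of graph. For $0<\delta\le1$ with $\delta\lambda_A\le1/8$, efficiency $1-\delta$ therefore needs at most $(cD^5)^D\delta^{-D/2}N(\delta\lambda_A)$ candidates.

Part 2 justifies running the search step of ODOEM on $Y$ alone. In part 3 the misspecification is multiplied by an absolute constant. For general features, the corresponding factor can grow almost like the square root of the model dimension (Lattimore et al., 2020).

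Proposition 1 also gives a guarantee for the sequential rule itself when there is no noise and no Laplacian penalty.

**Corollary 1.** *For $0<q\le1/8$, repeatedly labeling a point of $\mathcal X$ with the largest noise-free prediction variance reaches level $q$ within $8(108D^2)^DN_{\rm lab}(q)$ steps.*

**Proof** DeVore et al. (2013, Corollary 3.3) show that, for a compact subset of the unit ball of a Hilbert space, the squared error of this greedy rule after $2n$ steps is at most twice the Kolmogorov $n$-width. (Santin and Haasdonk (2017) applied their work to kernels.) For the set $g(\mathcal X)$ and $n=N(q^3)$, the width is at most $q^{3/2}\le q/2$. Now apply Proposition 1 and $N\le N_{\rm lab}$. ∎

## 4 Proposed Algorithm and Convergence Analysis

The algorithm first builds an auxiliary experiment under which two Gaussian models, one richer than the other, have comparable prediction variances everywhere on $\mathcal X$. It then groups the points that are highly correlated in the richer model. No response is observed at either stage.

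Fix $t>0$ and $0<\eta\le1/400$, and put

$$s=Dt,\qquad u=s+t,\qquad L=\log(1+1/\eta),\qquad \nu=2(D+1)^DN_t(\eta^2/4).$$

Let $w\ge0$ be a finitely supported measure on $\mathcal X$, of any total mass. Write $M_s=\int g_sg_s^\top dw$ and $M_u=\int g_ug_u^\top dw$, and define

$$d_1(x)=g_s(x)^\top(I+M_s)^{-1}g_s(x),\qquad d_2(x,y)=g_u(x)^\top(\eta I+M_u)^{-1}g_u(y),$$

$$\Psi_1=\log\det(I+M_s),\qquad\Psi_2=\log\det(I+M_u/\eta),\qquad\tau=\operatorname{Tr}\{M_u(\eta I+M_u)^{-1}\}.$$

With $d_2(x)=d_2(x,x)$, let

$$\theta(x,y)=\arccos\frac{|d_2(x,y)|}{\sqrt{d_2(x)d_2(y)}}.$$

This is the angle between two lines in a Hilbert space, so it satisfies the triangle inequality.

**Proposition 3.** *For every $w$,*

$$\Psi_2\le18\Psi_1+2\nu L,\qquad\tau\le\nu+6\Psi_1/L.$$

**Proposition 4.** *Suppose $d_2(x)\le100\,d_1(x)$ for all $x\in\mathcal X$. If $\|h\|_{\mathcal X}\le1$ and $\eta\|h\|_{\mathcal H_t}^2\le1$, then*

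$$|h(x)-h(y)|\le20\sin\theta(x,y)\qquad(x,y\in\mathcal X).$$

**Proposition 5.** *For every $w$, a set of points with $\eta\,d_2(x)\le1/4$ and pairwise angles $\theta\ge1/200$ has at most $(cD^2)^D\tau$ elements.*

---

**Algorithm 1** (Clustering for optimal design)

**Input:** $\mathcal X$, $0<q\le1/8$ and $0<\varepsilon\le1$.

Set $m=\lceil7/\varepsilon\rceil$, $t=90D^2m$, $\eta=q^{t/15}$ and $w=0$.

1. **While** some $x\in\mathcal X$ has $d_2(x)>100\,d_1(x)$, add mass $1/d_2(x)$ to $w$ at $x$, and update $d_1$ and $d_2$.
2. **While** some $x\in\mathcal X$ is at angle at least $1/200$ from all centers chosen so far, make $x$ a new center.
3. Assign each point to the first center at angle less than $1/200$ from it.

**Output:** the resulting clusters.

---

By the Woodbury identity, $d_1$ and $d_2$ can be computed from finite kernel matrices. The algorithm does not need to know $N(q)$ or the dimension of the manifold.

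**Theorem 3 (Convergence Theorem).** *Step 1 of Algorithm 1 stops after at most $(cD^3/\varepsilon)^{D+1}N(q)\log(1/q)$ iterations. The output is a $(q,\varepsilon)$-partition with at most $(cD^5/\varepsilon)^DN(q)$ clusters.*

**Proof**

**(1) Parameters.** We have $630D^2\le t\le720D^2/\varepsilon$, and in particular $\eta\le1/400$. Since $q\le1/8$, we have $4q\le q^{1/3}$. Hence

$$4(4q)^{t/2}\le4q^{t/6}=4q^{t/30}\eta^2\le\eta^2/4.$$

Proposition 1 with $J=t$ now gives

$$\nu\le8(D+1)^Dt^DN(q). \tag{3}$$

**(2) Termination.** By the rank-one determinant formula, each iteration of step 1 increases $\Psi_2$ by exactly $\log2$. It increases $\Psi_1$ by $\log(1+d_1(x)/d_2(x))<1/100$. After $k$ iterations, Proposition 3 gives

$$k\log2\le0.18k+2\nu L,$$

so $k\le4\nu L$. Together with (3) and $L\le t\log(1/q)$, this is the stated bound.

At termination, $\Psi_1\le0.04\,\nu L$. The second inequality of Proposition 3 then yields $\tau\le2\nu$.

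**(3) Number of clusters.** At termination, $\eta d_2\le100\eta d_1\le1/4$ on $\mathcal X$, because $d_1\le1$. By Proposition 5, step 2 selects at most $2(cD^2)^D\nu$ centers. The stated bound follows from (3).

**(4) The partition property.** Let $x$ and $y$ share a cluster, so that $\theta(x,y)<1/100$. Let $\|f\|_{\mathcal X}\le1$ and $q\|f\|_{\mathcal H}^2\le1$. Put $a=\arccos f(x)$ and $b=\arccos f(y)$, and suppose that $|a-b|>\varepsilon$.

The function $\min\{1,\big||\vartheta|-a\big|/\varepsilon\}$ on $[-\pi,\pi]$ extends to an even periodic function with Lipschitz constant $1/\varepsilon$. It equals $0$ at $a$ and $1$ at $b$. By Jackson's theorem (Cheney, 1966, Chapter 4), a trigonometric polynomial of degree at most $m$ approximates it uniformly within

$$\frac{\pi}{2\varepsilon(m+1)}<\frac14 .$$

After symmetrization, this polynomial has the form $p(\cos\vartheta)$ with $\deg p\le m$. Then $p_0=\frac23(p-p(0))$ has no constant term and is bounded by $1$ on $[-1,1]$. The function $h=p_0(f)$ satisfies

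$$\|h\|_{\mathcal X}\le1,\qquad|h(x)-h(y)|\ge1/3. \tag{4}$$

We next bound the norm of $h$. The Chebyshev coefficients of $p_0$ have modulus at most $2$. By the three-term recurrence, the absolute values of the coefficients of the $j$-th Chebyshev polynomial sum to at most $3^j$. Those of $p_0$ therefore sum to at most $3^{m+1}$.

The product and inclusion inequalities (S3) and (S4) of the Supplementary Material give $\|f^j\|_{\mathcal H_t}^2\le t^{D/2}q^{-m}$ for $1\le j\le m$. Thus

$$\|h\|_{\mathcal H_t}^2\le9^{m+1}t^{D/2}q^{-m}\le t^{D/2}q^{-3m}.$$

Here $3m\le t/30$. Since $\log t\le\sqrt t$ and $D\le\sqrt t/25$, we also have $t^{D/2}\le e^{t/50}\le q^{-t/30}$. Hence $\eta\|h\|_{\mathcal H_t}^2\le1$.

Proposition 4 now gives $|h(x)-h(y)|\le1/5$, which contradicts (4). ∎

## 5 Examples

We use two facts that can be read from (1). First, $x^\alpha e^{-t|x|^2/2}$ has squared norm $\alpha!\,t^{-|\alpha|}$ in $\mathcal H_t$, and these functions are orthogonal. Second, the squared coordinates of $g_t(x)$ are the joint probabilities of independent Poisson variables with means $tx_i^2$. A Poisson variable with mean $\mu$ is at least $n$ with probability at most $\mu^n/n!$.

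### 5.1 Manifolds With and Without Noise

Suppose $\mathcal X$ is covered by finitely many images of $[0,1]^d$ under maps that are real analytic near the cube. The torus, the Möbius strip and the figure-8 Klein bottle are examples with $d=2$.

Compose $g$ with each map. On a fixed subdivision into small cubes, the Taylor series converge geometrically. Their coefficients up to degree $O(\log(1/q))$ span a subspace that approximates $g(\mathcal X)$ within $\sqrt q$. Hence $N(q)=O(\log^d(1/q))$, and at fixed $\varepsilon$ this many clusters suffice as $q\to0$.

Now take the noisy segment $\mathcal X=[0,1]\times[0,2\sqrt q]$ with $q\le1/16$. Keeping the coordinates with $\alpha_1<n$ and $\alpha_2\le1$ leaves a squared error of at most $1/n!+8q^2$. So $N(q)=O(\log(1/q))$, and at fixed $\varepsilon$ Algorithm 1 produces $O(\log(1/q))$ clusters.

A Euclidean net of radius $3\sqrt q$ has at least order $q^{-1/2}$ points, and it can still fail as a candidate set. It may lie entirely on the lower edge. The variance function $x_2^2e^{-|x|^2}$ vanishes there, although its maximum on $\mathcal X$ exceeds $2q$.

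### 5.2 Limits of the Equivalence Theorem

**(a) The exponent of $\varepsilon$ is sharp.** Let $\mathcal X$ be the ball of radius $\sqrt q$ about the origin, with $q\le1/8$. Then $N(q)=1$, because $1-e^{-q}\le q$.

The map $x\mapsto q^{-1/2}e^{-|x|^2/2}x$ sends $\mathcal X$ onto the ball of radius $e^{-q/2}>0.9$. Its inner product with any unit vector is admissible in (2), so the image of each cluster has diameter at most $\varepsilon$. Comparing volumes gives

$$N_{\rm clus}(q,\varepsilon)\ge(0.9/\varepsilon)^DN(q).$$

**(b) Low intrinsic dimension does not remove the exponential in $D$.** Let $D=2k+1$, $a=8^{-k}$ and $q=a^2$. Let $\mathcal X\subset\mathbb R\times\mathbb C^k$ be the curve

$$x(\vartheta)=\big(\vartheta,\;ae^{2\pi i\vartheta},\;ae^{2\pi i2\vartheta},\dots,ae^{2\pi i2^{k-1}\vartheta}\big),\qquad0\le\vartheta\le1.$$

Its $C^2$ distance from a unit segment tends to zero as $k$ grows.

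Keep the coordinates of $g$ with $\alpha_1\le6k+1$ and $\sum_{i>1}\alpha_i\le1$. The squared error is at most $1/(6k+2)!+k^2a^4/2\le q$. Hence $N(q)\le3D^2$.

Any two distinct parameters in $2^{-k}\mathbb Z\cap[0,1)$ give antipodal points in one of the $k$ complex coordinates. For a suitable unit vector $b$ in that plane, the admissible function $a^{-1}e^{-|x|^2/2}\,b^\top x$ differs by at least $2/e>1/2$ at the two points. Therefore

$$N_{\rm clus}(q,1/2)\ge2^{(D-1)/2}.$$

**(c) No uniform constant exists for mixtures of two Gaussian kernels.** Let $\mathcal X\subset\mathbb R^2$ consist of the $k^3$ points $(2i,\,j/(2k))$ with $1\le i\le k^2$ and $1\le j\le k$. Use the kernel $(1-q)\mathcal K_t+q\mathcal K_1$, with features $(\sqrt{1-q}\,g_t,\sqrt q\,g_1)$. Set $q=t^{k-1/2}$ and let $t\to0$ with $k$ fixed.

In the first component, keep the coordinates of degree below $k$. In the second, project onto the span of one feature vector from each column of $\mathcal X$. The squared error is at most $O(t^k)+q/4$, so for small $t$ the rank at level $q$ is at most $2k^2$.

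The functions $\mathcal K_1(x,\cdot)$ are admissible, and they separate points in different columns by more than $1/2$. Let $\ell_j$ be the Lagrange polynomials of the $k$ heights. The functions $\ell_j(x_2)e^{-t|x|^2/2}$ are bounded by $1$ on $\mathcal X$ and have squared norm $O(t^{1-k})=o(1/q)$. For small $t$ they separate points in the same column by more than $1/2$. Thus $k^3$ clusters are needed at $\varepsilon=1/2$.

## 6 Conclusions

For the Gaussian kernel in a fixed ambient dimension, the clustering strategy suggested by Li and Del Castillo (2019) works on every compact region, with a number of clusters of the smallest possible order. The clusters depend only on the region, the variance level and the tolerance. They can be fixed before the criterion and, within the ranges of Theorem 2, the regularization parameters are chosen.

Several limitations remain. The constants are large, and Algorithm 1 is analyzed in exact arithmetic with a very small $\eta$, so we do not claim that it is practical as stated. It also scans the pool while building the clusters, and the saving comes only when they are reused. The rank $N(q)$ refers to the ambient kernel and does not decrease with $\lambda_I$. Finally, the examples leave open whether $(cD^5)^D$ can be replaced by $c^D$.

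## SUPPLEMENTARY MATERIAL

**Properties of the feature map.**

Formula (1) defines a unit vector $g_t(z)$ in complex $\ell^2$ for every $z\in\mathbb C^D$, and

$$\langle g_t(z),g_t(z')\rangle=\exp\{t(z\cdot\overline{z'}-|z|^2/2-|z'|^2/2)\}.$$

The monomials are orthogonal for the Gaussian weight (Bargmann, 1961), which gives $(t/\pi)^D\int_{\mathbb C^D}|\langle\beta,g_t(z)\rangle|^2dz=\|\beta\|^2$. Apply this to $\beta=A^{1/2}e_\alpha$ and sum over an orthonormal basis $(e_\alpha)$. For every bounded $A\succeq0$ we obtain

$$\operatorname{Tr}A=(t/\pi)^D\int_{\mathbb C^D}\langle Ag_t(z),g_t(z)\rangle\,dz. \tag{S1}$$

Let $T=t_1+\dots+t_J$. The map

$$B:\;g_T(z)\mapsto g_{t_1}(z)\otimes\dots\otimes g_{t_J}(z)$$

preserves inner products, so it extends to a linear isometry. It is a real operator, because the vectors $g_T(x)$ with $x\in\mathbb R^D$ already span a dense subspace.

If $P^{(j)}$ denotes a projection $P$ acting on the $j$-th factor, two applications of (S1) give

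$$\operatorname{Tr}(B^*P^{(j)}B)=(T/t_j)^D\operatorname{rank}P. \tag{S2}$$

The product of $\beta^\top g_s$ and $\gamma^\top g_t$ has coefficient vector $B^*(\beta\otimes\gamma)$. Hence, for all $s,t>0$,

$$\|\phi h\|_{\mathcal H_{s+t}}\le\|\phi\|_{\mathcal H_s}\|h\|_{\mathcal H_t}. \tag{S3}$$

For $s\le t$, the spectral density $(2\pi s)^{-D/2}e^{-|\omega|^2/(2s)}$ of $\mathcal K_s$ is at most $(t/s)^{D/2}$ times that of $\mathcal K_t$. Hence

$$\|f\|_{\mathcal H_t}^2\le(t/s)^{D/2}\|f\|_{\mathcal H_s}^2. \tag{S4}$$

Finally, let $\Pi$ be an orthogonal projection on the tensor product with $\operatorname{Tr}(B^*\Pi B)<\infty$. Let $P$ be the spectral projection of $B^*\Pi B$ for the eigenvalues above $1/2$. On the range of $I-P$, the operator $B^*(I-\Pi)B$ is at least $1/2$. Let $R$ be its inverse there, extended by zero. Then

$$\operatorname{rank}P\le2\operatorname{Tr}(B^*\Pi B),\qquad I-P=RB^*(I-\Pi)B,\qquad\|R\|\le2. \tag{S5}$$

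**Proof of Proposition 1:**

Take $t_1=\dots=t_J=1$, and let $P_0$ attain $N(q)$. The projections $P_0^{(j)}$ commute. Let $\Pi$ be the spectral projection of their sum for the eigenvalues above $J/2$. Then $\Pi\preceq(2/J)\sum_jP_0^{(j)}$, and (S2) gives

$$\operatorname{Tr}(B^*\Pi B)\le2J^DN(q).$$

For $x\in\mathcal X$, the number $\|(I-\Pi)g(x)^{\otimes J}\|^2$ is the probability of at least $J/2$ successes in $J$ independent trials. The success probability is $\|(I-P_0)g(x)\|^2\le q$, so this number is at most $2^Jq^{J/2}$.

The projection $P$ of (S5) therefore has rank at most $4J^DN(q)$ and satisfies $\|(I-P)g_J(x)\|^2\le4(4q)^{J/2}$ on $\mathcal X$. This is the first inequality.

By (S4), the adjoint of the inclusion $\mathcal H\subset\mathcal H_J$ has squared norm at most $J^{D/2}$. It maps $g_J(x)$ to $g(x)$. Applying it to an approximating subspace gives $N(J^{D/2}b)\le N_J(b)$ for all $b>0$.

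Take $J=36D^2k$. Then $J^{D/2}\le e^{D\sqrt J/2}\le e^{J/12}\le q^{-J/24}$. Using $4q\le q^{1/3}$ and $4\le q^{-1}$, we obtain

$$J^{D/2}\cdot4(4q)^{J/2}\le q^{J/8-1}\le q^k.$$

The second inequality now follows from the first. ∎

**Proof of Proposition 2:**

Let $v=v_\Sigma$ attain its maximum $V\ge q$ at $x^*$, and put $f(x)=g(x^*)^\top\Sigma g(x)/V$. Then $f(x^*)=1$. The Cauchy–Schwarz inequality gives $f^2\le v/V\le1$ on $\mathcal X$. Since $\Sigma^2\preceq\Sigma$, we also have $\|f\|_{\mathcal H}^2\le1/V\le1/q$.

By (2), the representative $y$ of the cluster of $x^*$ satisfies $f(y)\ge\cos\varepsilon$. Hence $v(y)\ge V\cos^2\varepsilon$. ∎

**Proof of Proposition 3:**

Let $n_s(a)$ and $n_u(a)$ count the eigenvalues of $M_s$ and $M_u$ that exceed $a$. We first show that

$$n_u(4ab)\le6\,n_s(a)+2(D+1)^DN_t(b)\qquad(a,b>0). \tag{S6}$$

Use the isometry $Bg_u=g_s\otimes g_t$. Let $P_1$ be the spectral projection of $M_s$ above $a$, let $P_2$ attain $N_t(b)$, and put $Q_i=I-P_i$. The projection $\Pi=I-Q_1\otimes Q_2$ satisfies $\Pi\preceq P_1\otimes I+I\otimes P_2$. By (S2), the projection $P$ of (S5) has rank at most

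$$2(1+1/D)^Dn_s(a)+2(D+1)^DN_t(b).$$

Since $Q_2g_tg_t^\top Q_2\preceq bI$ on $\mathcal X$,

$$\int(Q_1g_sg_s^\top Q_1)\otimes(Q_2g_tg_t^\top Q_2)\,dw\preceq(Q_1M_sQ_1)\otimes bI\preceq abI.$$

By (S5), $(I-P)M_u(I-P)\preceq4abI$. The Courant–Fischer theorem gives $n_u(4ab)\le\operatorname{rank}P$, which proves (S6).

Now write

$$\Psi_1=\int_0^\infty\frac{n_s(a)}{1+a}\,da,\qquad\Psi_2=\int_0^\infty\frac{n_u(r)}{\eta+r}\,dr,\qquad\tau=\int_0^\infty\frac{\eta\,n_u(r)}{(\eta+r)^2}\,dr.$$

We split the integral for $\Psi_2$ at $r=4$.

- On $r\le4$, substitute $r=\eta a$ and use (S6) with $b=\eta/4$. This part is at most $6\Psi_1+\nu\log(1+4/\eta)\le6\Psi_1+2\nu L$.
- On $r>4$, substitute $r=4a$ and use (S6) with $b=1$, for which $N_t(1)=0$. This part is at most $6\int_1^\infty n_s(a)\,da/a\le12\Psi_1$.

Their sum gives the first inequality.

For $\tau$, substitute $r=\eta^2a$ and use (S6) with $b=\eta^2/4$. If $\mu_i$ are the eigenvalues of $M_s$, then

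$$\tau\le\int_0^\infty\frac{\eta\,(6n_s(a)+\nu)}{(1+\eta a)^2}\,da=\nu+6\sum_i\frac{\eta\mu_i}{1+\eta\mu_i}.$$

Concavity of the logarithm gives $\min\{1,\eta\mu\}\le\log(1+\mu)/L$ for $\mu\ge0$. The sum is therefore at most $\Psi_1/L$. ∎

**Proof of Proposition 4:**

Equip $\mathcal H_s$ and $\mathcal H_u$ with the norms

$$\|\phi\|_{(1)}^2=\|\phi\|_{\mathcal H_s}^2+\int\phi^2dw,\qquad\|\psi\|_{(2)}^2=\eta\|\psi\|_{\mathcal H_u}^2+\int\psi^2dw.$$

In the first space, evaluation at $x$ has squared norm $d_1(x)$. The second space has reproducing kernel $d_2(x,y)$.

Choose $\phi$ with $\|\phi\|_{(1)}=1$ and $\phi(x)^2=d_1(x)$. By (S3) and the assumptions on $h$, we have $\|h\phi\|_{(2)}\le1$. By (S4) and $\eta(1+1/D)^{D/2}\le1$, we also have $\|\phi\|_{(2)}\le1$.

Thus $\psi=(h-h(y))\phi$ satisfies $\|\psi\|_{(2)}\le2$. It vanishes at $y$, so it is orthogonal to $d_2(\cdot,y)$. The component of $d_2(\cdot,x)$ orthogonal to $d_2(\cdot,y)$ has norm $\sqrt{d_2(x)}\sin\theta(x,y)$. Therefore

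$$|h(x)-h(y)|\sqrt{d_1(x)}=|\psi(x)|\le2\sqrt{d_2(x)}\,\sin\theta(x,y).$$

The claim follows from $d_2(x)\le100\,d_1(x)$. ∎

**Proof of Proposition 5:**

Rescale the coordinates so that $u=1$. Let $A=(I+M_u/\eta)^{-1}$. This operator is invertible, $0\preceq A\preceq I$, and $\operatorname{Tr}(I-A)=\tau$. For $z\in\mathbb C^D$ put

$$\sigma(z)=\|A^{1/2}g(z)\|^2\in(0,1],\qquad V(z)=e^{|z|^2/2}A^{1/2}g(z).$$

The map $V$ is holomorphic, and $\sigma=\eta d_2$ at real points. Extend $\theta$ to $\mathbb C^D$ as the angle between the complex lines through $V(z)$ and $V(z')$. This is their Fubini–Study distance, so the triangle inequality still holds.

*1. Basic estimates.* By (S1),

$$\int_{\mathbb C^D}(1-\sigma)\,dz=\pi^D\tau. \tag{S7}$$

The distance from $g(z)$ to the line through $g(z')$ is $\delta=(1-e^{-|z-z'|^2})^{1/2}\le|z-z'|$. The nonzero eigenvalues of $g(z)g(z)^*-g(z')g(z')^*$ are $\pm\delta$. Since $0\preceq A\preceq I$, it follows that

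$$\sqrt{\sigma(z)}\,\sin\theta(z,z')\le|z-z'|,\qquad|\sigma(z)-\sigma(z')|\le|z-z'|. \tag{S8}$$

The function $1-\sigma$ is integrable and Lipschitz, so it tends to zero at infinity. Hence $\Omega=\{\sigma<1/2\}$ is a bounded open set. By (S7), its volume is at most $2\pi^D\tau$.

Let $z_i$ be the given points and let $r=1/600$. The open sets $O_i=\{z:\theta(z,z_i)<r\}$ are disjoint. We count separately those that meet $\{\sigma=1/2\}$ and those that do not.

*2. Sets that meet $\{\sigma=1/2\}$.* Choose $z_i'\in O_i$ with $\sigma(z_i')=1/2$. These points have pairwise angles at least $r$. By (S8), their Euclidean distances are at least $(\sin r)/\sqrt2\ge r/2$.

The open balls of radius $r/4$ about them are therefore disjoint, and $1-\sigma\ge1/4$ on each. Each ball has volume $\pi^D(r/4)^{2D}/D!$. By (S7), there are at most $4\,D!\,(4/r)^{2D}\tau$ such indices.

*3. An upper bound on volume.* Let $\Phi=\log\|V\|^2=|z|^2+\log\sigma$, and write

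$$\operatorname{MA}(\Phi)=\det\big(\partial^2\Phi/\partial z_j\partial\bar z_k\big).$$

Since $V$ is holomorphic, $\Phi$ is plurisubharmonic, and $\operatorname{MA}(\Phi)\ge0$.

The first and second partial derivatives of $\sigma$ are bounded by an absolute constant. To see this, write $\sigma(z_0+\zeta)=e^{-|\zeta|^2}\|W(\zeta)\|^2$, where

$$W(\zeta)=e^{-|z_0|^2/2-\zeta\cdot\bar z_0}\,V(z_0+\zeta).$$

The map $W$ is holomorphic and $\|W(\zeta)\|\le e^{|\zeta|^2/2}$. Cauchy's estimates at $\zeta=0$ give the bound.

Fix a smooth function $\chi$ on $[0,1]$ that equals the logarithm on $[1/4,1]$, and put $\tilde\Phi=|z|^2+\chi(\sigma)$. Then $|\operatorname{MA}(\tilde\Phi)|\le c^DD!$ everywhere.

The difference $\Phi-\tilde\Phi$ is smooth and has compact support in $\Omega$. The form $(i\partial\bar\partial\Phi)^D-(i\partial\bar\partial\tilde\Phi)^D$ is the product of $i\partial\bar\partial(\Phi-\tilde\Phi)$ with a closed form. By Stokes' theorem its integral vanishes. Hence

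$$\int_\Omega\operatorname{MA}(\Phi)\,dz=\int_\Omega\operatorname{MA}(\tilde\Phi)\,dz\le2\pi^Dc^DD!\,\tau. \tag{S9}$$

*4. Sets that do not meet $\{\sigma=1/2\}$.* We use two classical facts (Chirka, 1989).

- By Remmert's theorem, the image of a nonempty open subset of $\mathbb C^D$ under a proper holomorphic map into a ball of $\mathbb C^n$ is a closed analytic subset of that ball. The fibers are compact analytic subsets of $\mathbb C^D$, hence finite, so the image has pure dimension $D$.
- By Lelong's inequality, a closed analytic subset of pure dimension $D$ that passes through the center of a ball of radius $R$ has $2D$-dimensional volume at least $\pi^DR^{2D}/D!$.

For the remaining indices, $G_i=O_i\cap\Omega$ is a bounded open set containing $z_i$. Since $O_i$ misses $\partial\Omega$, we have $\theta(\cdot,z_i)=r$ on $\partial G_i$. Put $e=V(z_i)/\|V(z_i)\|$ and

$$F(z)=\frac{V(z)}{\langle V(z),e\rangle}-e.$$

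This map is holomorphic near $\overline{G_i}$, and $\|F(z)\|=\tan\theta(z,z_i)$. There, $\Phi$ differs from $\log(1+\|F\|^2)$ by a pluriharmonic function. On $G_i$, the complex Hessian of $\Phi$ in a direction $\zeta$ is therefore

$$\frac{\|F'\zeta\|^2}{1+\|F\|^2}-\frac{|\langle F'\zeta,F\rangle|^2}{(1+\|F\|^2)^2}\ge\frac{\|F'\zeta\|^2}{(1+\|F\|^2)^2}\ge\frac12\|F'\zeta\|^2. \tag{S10}$$

On the compact set $\partial G_i$ we have $\|F\|=\tan r>r$. We can therefore keep finitely many coordinates of $F$ and obtain a map $F_0$ into some $\mathbb C^n$ with $\|F_0\|>r/2$ on $\partial G_i$. Then $F_0$ maps $\{z\in G_i:\|F_0(z)\|<r/2\}$ properly into the ball of radius $r/2$, and $F_0(z_i)=0$.

The real Jacobian of $F_0$ is $\det(F_0'^*F_0')$, and $F_0'^*F_0'\preceq F'^*F'$. By (S10), the area formula and the two facts above,

$$\int_{G_i}\operatorname{MA}(\Phi)\,dz\ge2^{-D}\int_{G_i}\det(F_0'^*F_0')\,dz\ge\frac{\pi^D(r/2)^{2D}}{2^DD!}.$$

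The sets $G_i$ are disjoint subsets of $\Omega$, and $r$ is an absolute constant. By (S9), there are at most $c^D(D!)^2\tau$ such indices. Adding the count from part 2 gives the bound $(cD^2)^D\tau$. ∎
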